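\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cut}{\operatorname{cut}}

\title{The complexity of balanced fairness\\ and the limits of insensitive bandwidth sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced fairness is the only insensitive bandwidth allocation that saturates a link in every nonempty state. It has remained open whether it can be realized by a decentralized protocol, as proportional fairness can. We give a negative answer, in the worst case over wireline networks, in three senses. First, with $n$ flows and any fixed $\zeta\in(0,1/2)$, it is PSPACE-complete to decide whether a flow receives at least a fraction $n^{-\zeta}$ of its link or at most a fraction $n^{-1+\zeta}$. This fraction always lies between $1/n$ and $1$. Second, with no complexity assumption, two operators who together own $J$ links may have to exchange $J^{1-o(1)}$ bits to make the same decision. Third, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a $\delta>0$ such that no insensitive allocation computable in polynomial time can, on all networks of bounded degree, load some link to a fraction $1-\delta$ in every nonempty state, or keep the mean number of flows within a factor $1+\delta$ of that of balanced fairness at all light loads.
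\end{abstract}

\section{Introduction}

In a bandwidth-sharing network \cite{MR}, $N$ classes of flows compete for finitely many links. We identify a link $l$ with the set of classes that cross it and write $c_l>0$ for its capacity. Every class crosses at least one link. When $x=(x_1,\dots,x_N)$ flows are in progress, class $i$ receives a rate $\phi_i(x)$, which its flows share equally. The vector $\phi(x)$ must lie in
\[
\C=\Big\{\eta\in\mathbb R_+^N:\ \sum_{i\in l}\eta_i\le c_l\text{ for every link }l\Big\}.
\]
Flows arrive according to independent Poisson processes. The load $\rho_i$ of class $i$ is its arrival rate multiplied by its mean flow size.

We consider three requirements on the allocation $\phi$.
\begin{enumerate}
\item \emph{Insensitivity}: the stationary law of $x$ does not depend on the size distributions beyond their means. This holds exactly when $\phi_i(x)=\Psi(x-e_i)/\Psi(x)$ for a positive \emph{balance function} $\Psi$. The stationary law is then proportional to $\Psi(x)\rho^x$ \cite{BP02,BP03}.
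\item \emph{Efficiency}: in every state $x\ne0$, some link is saturated. More generally, we call $\phi$ \emph{$\kappa$-efficient} if in every such state some link $l$ carries at least $\kappa c_l$.
\item \emph{Tractability}: the rates can be found in polynomial time, preferably by a decentralized protocol.
\end{enumerate}

Any two of these can be met. Proportional fairness (PF) is efficient and has decentralized implementations \cite{KMT}. Massouli\'e's modified proportional fairness (mPF) \cite{Mas} is insensitive and is computed by convex programming. The only allocation that is both insensitive and efficient is balanced fairness (BF), introduced by Bonald and Prouti\`ere \cite{BP03}. Its balance function is given by
\begin{equation}\label{eq:BF}
\Phi(0)=1,\qquad \Phi(x)=\max_l\frac1{c_l}\sum_{i\in l}\Phi(x-e_i)\quad(x\neq0).
\end{equation}

Massouli\'e \cite{Mas} observed that no simple distributed realization of BF was known. Jonckheere and L\'opez \cite{JL} list a decentralized protocol among the properties one wants of an allocation, and record that the question is open for BF. This difficulty motivates the study of weaker forms of insensitivity for PF, at the scale of large deviations \cite{Mas,JL} or in heavy traffic \cite{VZZ}. We show that on general networks one of the three requirements has to be relaxed, under standard complexity assumptions.

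Our first result concerns the rates themselves. Throughout, ``polynomial'' means polynomial in the size of the network and in the number of flows $|x|$.

\begin{theorem}\label{thm:rates}
Fix $\zeta\in(0,1/2)$. There are networks $\mathcal N_1,\mathcal N_2,\dots$ with the following properties. The network $\mathcal N_k$ can be built in time polynomial in $k$, has polynomially bounded integer capacities, and has a class $0$ which crosses a single link, of capacity $c$. Given $\mathcal N_k$ and a state $x$ with $n$ flows, at most one per class, it is PSPACE-hard to distinguish between
\begin{equation}\label{eq:gap}
\phi_0^{BF}(x)\ge c\,n^{-\zeta}\qquad\text{and}\qquad \phi_0^{BF}(x)\le c\,n^{-1+\zeta}.
\end{equation}
In every network with rational capacities, the BF rates can be computed exactly in polynomial space.
\end{theorem}

The exponents cannot be improved, since $c/n\le\phi_0^{BF}(x)\le c$ whenever $x_0\ge1$. Only the state depends on the instance, so the theorem also applies to protocols designed for a given topology. Hardness for PSPACE has a further use: it rules out price equilibria and product-form schemes \emph{whatever their convergence time}, unless complexity classes collapse (Corollary~\ref{cor:protocols}).

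The second result needs no complexity assumption.

\begin{theorem}\label{thm:comm}
Fix $\zeta\in(0,1/2)$. For infinitely many $J$ there is a topology with $J$ links, divided between two operators, and $n=(\log J)^{O(1)}$ classes with one flow each, for which the following holds. Suppose that each operator knows everything except the capacities of the other's links, which are integers bounded by $(\log J)^{O(1)}$. Then any randomized protocol that distinguishes the two cases of \eqref{eq:gap} with probability at least $2/3$ exchanges at least $J/(\log J)^{O(1)}$ bits in the worst case.
\end{theorem}

On the same networks, $(\log J)^{O(1)}$ bits suffice for PF (Remark~\ref{rem:PF}).

One might hope that the difficulty is confined to rare states, or that another insensitive allocation does almost as well as BF. The third result addresses both hopes. Call a load $\rho$ \emph{light} if $10\rho\in\C$.

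\begin{theorem}\label{thm:perf}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $\delta>0$ and $D$ such that the following holds for the networks in which each link carries at most three classes, each class crosses at most $D$ links, and the capacities are integers at most $D$.
\begin{enumerate}
\item[(a)] No polynomial-time algorithm, given such a network and a light load, computes the stationary mean number of flows under BF within a factor $1+\delta$.
\item[(b)] Assign an insensitive allocation to each such network. Suppose that a polynomial-time algorithm, given the network and the state, computes its rates within a factor $1+\delta$. Then on some network the allocation is not $(1-\delta)$-efficient. Moreover, on some network and at some light load, its mean number of flows exceeds $1+\delta$ times that of BF.
\end{enumerate}
\end{theorem}

Since mPF is $1/e$-efficient, the loss of efficiency forced by insensitivity and polynomial time is a constant factor. Our $\delta$ is very small, and we do not determine the best constant.

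The proofs rest on one observation. Give each class a private link, and let every other link be very slightly too small for the private links that feed it. Then the maximum in \eqref{eq:BF} becomes the optimal choice in a game against nature, in the sense of Papadimitriou \cite{Pap}. The player picks a link, collects a prize, and loses a random flow of that link. The game has no built-in order of moves, and the player never chooses which flow is lost. Most of the work consists in recovering order and choice from these rules.

Earlier work on computing BF gives formulas and recursions for special topologies \cite{BPRV,BCM} and performance bounds for general ones \cite{BP04}. In server pools, whose capacity sets are polymatroids, the maximizing constraint in \eqref{eq:BF} is known in advance, and a simple scheduler realizes BF on average \cite{BC}. The store-and-forward allocation \cite{BP04,W09} is insensitive and arises from window flow control, but it gives a lone flow crossing $h$ unit links a rate of only $1/h$. Walton \cite{W11} showed that PF is the only possible limit of insensitive, maximally stable allocations. The closest hardness results we know concern optimal control of queueing networks \cite{PT} and low-delay scheduling under interference constraints \cite{STT}. In our setting the policy is prescribed and the capacity set is an explicit polytope.

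Section~\ref{sec:prop} collects elementary facts and introduces the game. Section~\ref{sec:rates} proves Theorems~\ref{thm:rates} and~\ref{thm:comm}, and Section~\ref{sec:stat} proves Theorem~\ref{thm:perf}.

\section{Properties of insensitive allocations}\label{sec:prop}

\paragraph{Notations}
We write $e_i$ for the unit vectors, $|x|=\sum_ix_i$ and $a^x=\prod_ia_i^{x_i}$. Vectors are ordered coordinatewise. Balance functions equal $1$ at the origin, and functions on $\Z_+^N$ are extended by $0$. We put $Z_\Psi(\rho)=\sum_x\Psi(x)\rho^x$, and take the mean number of flows to be infinite if this sum diverges.

The function $\Phi$ depends on the network only through $\C$. Hence any family of links can be laid out as a graph in which routes are paths: join consecutive links of a route by private edges of large capacity. Multiplying all capacities by a constant multiplies all rates by that constant.

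\subsection{Comparison of balance functions}

Call $W\ge0$ a \emph{supersolution} below $y$ if $W(0)\ge1$ and $\sum_{i\in l}W(x-e_i)\le c_lW(x)$ for all $x\le y$ and all $l$. By induction on $|x|$, such a function satisfies $\Phi(x)\le W(x)$ for $x\le y$. The same induction shows that the balance function $\Psi$ of any insensitive allocation satisfies
\begin{equation}\label{eq:compare}
\Phi(x)\le\Psi(x),\qquad\text{and}\qquad\Psi(x)\le\kappa^{-|x|}\Phi(x)\ \text{ if the allocation is $\kappa$-efficient.}
\end{equation}

\begin{proposition}\label{prop:easy}
Let $b_i$ be the smallest capacity on the route of class $i$. If $x_i\ge1$, then $b_i/|x|\le\phi_i^{BF}(x)\le b_i$. For rational capacities, $\phi^{BF}(x)$ can be computed in polynomial space.
\end{proposition}

\begin{proof}
The upper bound is feasibility. For the lower bound, let $l$ attain the maximum in \eqref{eq:BF}. By induction on $|x|$,
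\[
\Phi(x)\le\frac{\Phi(x-e_i)}{b_i}+\frac{|x|-1}{b_i\,c_l}\sum_{j\in l,\,j\ne i}\Phi(x-e_i-e_j)\le\frac{|x|}{b_i}\Phi(x-e_i).
\]
After scaling the capacities to integers, $\Phi(x)(\prod_lc_l)^{|x|}$ is an integer with polynomially many digits. A depth-first evaluation of \eqref{eq:BF} has depth $|x|$, and so uses polynomial space.
\end{proof}

\subsection{Modified proportional fairness}

Let $P(x)=\max_{\eta\in\C}\sum_jx_j\log\eta_j$. The PF allocation is the maximizer, and mPF has balance function $e^{-P}$. The next estimate is essentially in \cite{Mas}; see also \cite{JL}.

\begin{proposition}
If $x_i\ge1$, then $\phi_i^{PF}(x)/e\le\phi_i^{mPF}(x)\le\phi_i^{PF}(x)$. In particular, mPF is $1/e$-efficient.
\end{proposition}

\begin{proof}
Let $y=x-e_i$, and let $\eta,\eta'$ be maximizers for $x,y$. First-order optimality of $\eta$ gives $\sum_{j:x_j>0}x_j\eta_j'/\eta_j\le|x|$. Therefore
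\[
0\le P(y)-P(x)+\log\eta_i=\sum_{j:y_j>0}y_j\log\frac{\eta'_j}{\eta_j}\le\sum_{j:y_j>0}y_j\Big(\frac{\eta'_j}{\eta_j}-1\Big)\le1.\qedhere
\]
\end{proof}

\subsection{Balanced fairness as a game against nature}

\begin{definition}
A \emph{game} consists of weights $a_i>0$ for the classes, and of a family of nonempty sets $T$ of classes, called \emph{tests}, with rewards $r_T>0$. Put $a(T)=\sum_{i\in T}a_i$. A test is \emph{available} in state $x$ if $x_i\ge1$ for all $i\in T$. In one move, the player picks an available test $T$ and collects $r_T/a(T)$. One flow is then removed, from class $i\in T$ with probability $a_i/a(T)$. The player may stop at any time.
\end{definition}

The optimal expected gain satisfies
\begin{equation}\label{eq:bellman}
V(x)=\max\Big\{0,\ \max_{T\text{ available}}\frac{r_T+\sum_{i\in T}a_iV(x-e_i)}{a(T)}\Big\}.
\end{equation}
For an available test, write
\[
D_Tf(x)=\sum_{i\in T}a_i\big(f(x)-f(x-e_i)\big).
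\]
Thus $D_TV(x)\ge r_T$, with equality when $T$ is an optimal move. Fix a number $B\ge r_{\max}/a_{\min}$.

\begin{lemma}\label{lem:lip}
If $x_i\ge1$, then $0\le V(x)-V(x-e_i)\le r_{\max}/a_i\le B$.
\end{lemma}

\begin{proof}
We use induction on $|x|$. Monotonicity follows from \eqref{eq:bellman}. For the upper bound we may assume $V(x)>0$. Let $T$ be optimal at $x$. If $T$ is available at $x-e_i$, apply the induction hypothesis to each term of \eqref{eq:bellman}. Otherwise $i\in T$. For the other $j\in T$,
\[
V(x-e_j)\le V(x-e_j-e_i)+r_{\max}/a_i\le V(x-e_i)+r_{\max}/a_i .
\]
Also $r_T+a_iV(x-e_i)\le a_i\big(V(x-e_i)+r_{\max}/a_i\big)$. Substitute these bounds in \eqref{eq:bellman}.
\end{proof}

For $0<\epsilon\le1/(2B)$, the \emph{$\epsilon$-network} of the game has a private link of capacity $a_i$ for each class $i$, and a link $T$ of capacity
\[
c_T=a(T)-\epsilon r_T
\]
for each test. Note that $c_T\ge a(T)-a_{\min}/2$. In particular, $a/2\in\C$.

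\begin{lemma}\label{lem:game}
In the $\epsilon$-network, the function $u(x)=a^x\Phi(x)$ satisfies
\[
\epsilon V(x)\le\log u(x)\le\epsilon V(x)+\epsilon^2B^2|x| .
\]
If no test is available at $x$, then $u(x)=1$.
\end{lemma}

\begin{proof}
For $x\neq0$, recursion \eqref{eq:BF} reads
\begin{equation}\label{eq:u}
u(x)=\max\Big\{\max_iu(x-e_i),\ \max_T\frac1{c_T}\sum_{i\in T}a_iu(x-e_i)\Big\}.
\end{equation}
Hence $u\ge1$, which is the lower bound when $V(x)=0$. Put $\Delta_i=V(x)-V(x-e_i)$. If $T$ is an optimal move at $x$, then by induction
\[
u(x)\ge\frac{e^{\epsilon V(x)}}{c_T}\sum_{i\in T}a_i(1-\epsilon\Delta_i)=e^{\epsilon V(x)}.
\]

For the upper bound we show that $W(x)=\exp(\epsilon V(x)+\epsilon^2B^2|x|)$ is a supersolution of \eqref{eq:u}. Since $e^{-t-t^2}\le1-t$ on $[0,1/2]$, Lemma~\ref{lem:lip} gives $W(x-e_i)\le(1-\epsilon\Delta_i)W(x)\le W(x)$ when $x_i\ge1$. This settles the private links. If $T$ is available, then
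\[
\sum_{i\in T}a_iW(x-e_i)\le\big(a(T)-\epsilon D_TV(x)\big)W(x)\le c_TW(x).
\]
If $T$ is not available, one term vanishes, and the sum is at most $(a(T)-a_{\min})W(x)\le c_TW(x)$. When no test is available at $x$, this last argument shows that the constant $1$ is a supersolution below $x$.
\end{proof}

\section{Hardness of the balanced fair rates}\label{sec:rates}

We first encode a PSPACE-hard problem in the rate of one flow, with a polynomially small gap. We then amplify the gap.

\subsection{Stochastic formulas}

A \emph{stochastic formula} $F$ has Boolean variables $1,\dots,k$, which are set in this order. Each variable is either \emph{chosen} by a player who sees the earlier values, or \emph{random} and set by a fair coin. The literal $(v,b)$ asserts that variable $v$ has value $b$. A \emph{term} is a conjunction of literals on distinct variables. The formula has $m$ \emph{constraints}, each a disjunction of terms. Let $\val(F)$ be the largest expected number of satisfied constraints. We say that $F$ is \emph{positive} if $\val(F)=m$, and \emph{negative} if $\val(F)\le m-1/2$.

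\begin{proposition}[\cite{Sha}; see also \cite{Pap,CFLS}]\label{prop:IP}
It is PSPACE-hard to distinguish positive from negative formulas, even when $m=k$, the odd variables are chosen, the even variables are random, and every constraint is a disjunction of at most three literals.
\end{proposition}

This is a standard form of Shamir's theorem that every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. The prover's bits are chosen variables and the coins are random variables. The verifier's decision is written as a 3-CNF formula whose auxiliary variables are chosen last. Unused variables and repeated clauses give the stated normal form.

\subsection{From a formula to a game}

Let $F$ be any stochastic formula, and set
\[
q=32km^2,\quad \alpha=q^{-1},\quad \beta=q^{-2},\quad K=q^2,\quad A=2kq^3,\quad R=9mAK/\beta .
\]
The game has the following classes:
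\begin{itemize}
\item a \emph{master} $z$, of weight $\beta$;
\item for each variable $v$, two \emph{sides} $Y_v^0,Y_v^1$, each consisting of $K$ \emph{leaves} of weight $1$;
\item for each chosen variable $v$, a \emph{fuse} $s_v$ of weight $\alpha$;
\item for each constraint $j$, a class $g_j$ of weight $A$.
\end{itemize}
The tests of \emph{stage} $v$ have reward $(k+1-v)R$. If $v$ is chosen, they are the sets $\{z,s_v,y\}$ with $y\in Y_v^0\cup Y_v^1$. If $v$ is random, the only one is $\{z\}\cup Y_v^0\cup Y_v^1$. In addition, for each term $t$ of constraint $j$ there is a test
\[
\{z,g_j\}\cup\bigcup_{(v,b)\in t}Y_v^b
\]
of reward $A$, which we call a \emph{check}. Every test has $a(T)\le A(1+1/q)\le2A$. The initial state $x^\circ$ has one flow in each class, and we consider states $x\le x^\circ$.

A side is \emph{intact} if all its leaves are present. An intact side $Y_v^b$ stands for the literal $(v,b)$. Before a fuse disappears, about $q$ leaves are lost, so the player must damage one side but can spare the other. Every move risks the master, without which nothing more can be earned. As in the classical interchange argument for discounted scheduling, this forces the player to collect the higher rewards first. We now make this precise.

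\subsubsection*{The order of play}

Stage $v$ is \emph{open} if, for one of its tests, all classes other than $z$ are present. A move is \emph{regular} if it belongs to the first open stage, or if it is a check and no stage is open. Let $H(x)$ be the value of the modified game in which only regular moves are allowed and only checks pay.

Let $\chi(x)$ count the constraints $j$ for which $g_j$ is present and some term has all its sides intact. This function is nondecreasing, and $D_T\chi\ge A=r_T$ for every available check. By induction,
\begin{equation}\label{eq:chi}
0\le H(x)\le\chi(x)\le m .
\end{equation}

Put $d_v(x)=1$ if stage $v$ is not open. For an open random stage, put $d_v(x)=2K/(2K+\beta)$. For an open chosen stage with $h$ leaves present, put $d_v(x)=d^{(h)}$, where
\[
d^{(0)}=1,\qquad d^{(h)}=\frac{\alpha+d^{(h-1)}}{1+\alpha+\beta}.
\]
The sequence $d^{(h)}$ decreases, so $d_v$ is nonincreasing in $x$. If stage $v$ is open and $T$ is one of its available tests, the definitions give
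\begin{equation}\label{eq:d}
1-d_v(x)\ge\frac{\beta}{3K},\qquad \sum_{i\in T\setminus\{z\}}a_i\big(d_v(x-e_i)-d_v(x)\big)=\beta d_v(x).
\end{equation}
Define the nonnegative, nondecreasing functions
\[
U_w(x)=\frac{x_z}{\beta}\Big(1-\prod_{v\le w}d_v(x)\Big),\qquad U=R\sum_{w=1}^kU_w .
\]

\begin{lemma}\label{lem:order}
For all $x\le x^\circ$, we have $V(x)=U(x)+H(x)$.
\end{lemma}

\begin{proof}
All three functions vanish if $x_z=0$, so let $x_z=1$ and let $T$ be available. Write $\Pi_w=\prod_{v\le w}d_v(x)$. The master contributes $1-\Pi_w$ to $D_TU_w$. If $T$ belongs to a stage $v\le w$, the other classes contribute $\Pi_w$ by \eqref{eq:d}, so $D_TU_w=1$. In every case, monotonicity gives $D_TU_w\ge1-\Pi_w$. If none of the stages $1,\dots,w$ is open, then $U_w$ vanishes below $x$ and $D_TU_w=0$.

It follows that $r_T-D_TU$ equals $0$ for a regular stage move and $A$ for a regular check. An irregular move skips some open stage $w$. By \eqref{eq:d}, that stage adds at least $R\beta/(3K)=3mA$ to $D_TU$. Hence
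\[
r_T-D_TU(x)\le A-3mA\le-m\,a(T)\qquad\text{for every irregular move.}
\]

Assume the lemma for smaller states. Subtracting $U(x)$ from \eqref{eq:bellman} gives
\[
V(x)-U(x)=\max\Big\{-U(x),\ \max_{T\text{ available}}\frac{r_T-D_TU(x)+\sum_{i\in T}a_iH(x-e_i)}{a(T)}\Big\}.
\]
By \eqref{eq:chi}, the irregular terms are nonpositive. The regular terms are nonnegative and are those of the recursion for $H$. If a stage is open, then a regular move exists. If none is open, then $U(x)=0$. In both cases the maximum equals $H(x)$.
\end{proof}

\subsubsection*{The value of regular play}

\begin{lemma}\label{lem:val}
We have $|H(x^\circ)-\val(F)|\le1/8$.
\end{lemma}

\begin{proof}
In regular play from $x^\circ$, the stages are completed one after another, and each starts with all its classes present. Since $H\ge0$, we may assume that the player does not stop while a stage move is available.

\emph{Upper bound.} At the end of stage $v$, let $b_v$ be the index of the intact side if exactly one side is intact, and $0$ otherwise. If the master is lost, complete the assignment with zeros for chosen variables and fresh coins for random ones. A random stage that spares the master removes one uniformly distributed leaf. So for random $v$, the bit $b_v$ is fair given all that precedes the stage. The expected number of constraints satisfied by $b$ is therefore at most $\val(F)$.

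With the master present, a stage ends with both sides intact only if its first move removes the fuse. This has probability at most $\alpha$. If it never happens, then at the end of the stages $\chi$ is at most the number of constraints satisfied by $b$. By \eqref{eq:chi}, $H(x^\circ)\le\val(F)+mk\alpha\le\val(F)+1/8$.

\emph{Lower bound.} Follow an optimal strategy for $F$. To give a chosen variable $v$ the value $b$, use only tests with a leaf in $Y_v^{1-b}$. All $K$ of these leaves are lost before the fuse with probability at most $(1+\alpha)^{-K}\le1/q$. The master is lost during a given stage with probability at most $\beta/\alpha=1/q$.

After the stages, play one check for each satisfied constraint $j$. It pays at least $1-1/q$, and it removes a class other than $g_j$ with probability at most $1/q$. Stop at the first of these failures. Their total probability is at most $(2k+m)/q$, so
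\[
H(x^\circ)\ge\val(F)-\frac{m(2k+m+1)}{q}\ge\val(F)-\frac18 .\qedhere
\]
\end{proof}

\subsubsection*{The rate of the master}

Take the $\epsilon$-network of this game, with
\[
B=kR/\beta,\qquad n_0=|x^\circ|,\qquad \epsilon=\frac1{8B^2n_0},\qquad\gamma=\frac{\epsilon}{64}.
\]
The numbers $B$, $n_0$ and $1/\epsilon$ are integers bounded by a polynomial in $k$ and $m$, however many terms the formula has.

\begin{lemma}\label{lem:master}
Let $\psi=\phi_z^{BF}(x^\circ)$. There is an integer multiple $\theta\in[\beta/2,2\beta]$ of $\beta\epsilon/128$, which does not depend on the terms of $F$ and can be computed in time polynomial in $k$ and $m$, such that $\psi\le2\theta$ and
\[
\psi\le(1-\gamma)\theta\ \text{ if $F$ is positive},\qquad\psi\ge(1+\gamma)\theta\ \text{ if $F$ is negative}.
\]
\end{lemma}

\begin{proof}
No test is available at $x^\circ-e_z$. By Lemma~\ref{lem:game}, $\psi=\beta/u(x^\circ)\le\beta$, and $\log u(x^\circ)$ lies between $\epsilon V(x^\circ)$ and $\epsilon V(x^\circ)+\epsilon/8$. By Lemmas~\ref{lem:order} and~\ref{lem:val}, it is at least $\epsilon(U(x^\circ)+m-1/8)$ if $F$ is positive, and at most $\epsilon(U(x^\circ)+m-1/4)$ if $F$ is negative.

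Let $\theta_0=\beta\exp(-\epsilon(U(x^\circ)+m-3/16))$. The number $U(x^\circ)$ is explicit and does not depend on the terms. Since $U(x^\circ)\le V(x^\circ)\le Bn_0$ and $m\le n_0$, we have $\beta e^{-1/4}\le\theta_0\le\beta$. Round $\theta_0$ to a multiple $\theta$ of $\beta\epsilon/128$ with $|\log(\theta/\theta_0)|\le\epsilon/32$. Then $\psi\le\theta e^{-2\gamma}$ in the positive case and $\psi\ge\theta e^{2\gamma}$ in the negative case.
\end{proof}

\subsection{Amplification}

We now send many copies of the master through one link. According to the value of $\psi$, this link either has spare capacity or is overloaded. An additional flow detects the difference.

\begin{lemma}\label{lem:amp}
Consider any network, a state $x^\circ$ with $x_z^\circ=1$, and $\psi=\phi_z^{BF}(x^\circ)$. Let $\psi\le2\theta$, $0<\gamma\le1$ and $M\ge32/\gamma^2$. Take $M$ disjoint copies of the network. Add a link $L$ of capacity $c=M\theta$, crossed by the $M$ copies of $z$ and by a new class $0$ that uses no other link. Let $\hat x$ have one flow in class $0$ and equal $x^\circ$ in each copy. Then:
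\begin{enumerate}
\item[(i)] if $\psi\le(1-\gamma)\theta$, then $\phi_0^{BF}(\hat x)\ge\gamma^2c$;
\item[(ii)] if $\psi\ge(1+\gamma)\theta$, then $\phi_0^{BF}(\hat x)\le50c/(\gamma^2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the BF balance function of one copy, and let $\Phi_b$ be that of the large network when $L$ has capacity $b$. Write its states as $x=(x_0,x^1,\dots,x^M)$. Put $y=\hat x-e_0$ and $\Lambda=\Phi(x^\circ)^M$. Using at each step a maximizing link of one nonempty copy, we get by induction
\begin{equation}\label{eq:prod}
\Phi_b(0,x^1,\dots,x^M)\ge\prod_j\Phi(x^j).
\end{equation}

\emph{First step: an upper bound.} We use a supersolution modelled on the store-and-forward bound of \cite{BP04}. For $0\le x\le\hat x$, let
\[
G_s(x)=s^{x_0}\prod_j\big(\Phi(x^j)+s\,\Phi(x^j-e_z)\big),\qquad W(x)=\int_0^\infty G_s(x)\,be^{-bs}\,ds .
\]
Then $W(0)=1$. For a link $l$ of a copy, the inequality $\sum_{i\in l}\Phi(w-e_i)\le c_l\Phi(w)$ holds at both $w=x^j$ and $w=x^j-e_z$. It therefore holds for $G_s$ and for $W$. The classes of $L$ have at most one flow each, so $\sum_{i\in L}G_s(x-e_i)=\partial_sG_s(x)$. Integration by parts gives
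\[
\sum_{i\in L}W(x-e_i)=bW(x)-bG_0(x)\le bW(x).
\]
Thus $\Phi_b\le W$ below $\hat x$. Since $(1+s\psi)^M\le e^{M\psi s}$, we obtain for $b>M\psi$
\begin{equation}\label{eq:SF}
\Phi_b(y)\le\frac{\Lambda b}{b-M\psi},\qquad\Phi_b(\hat x)\le\frac{\Lambda b}{(b-M\psi)^2}.
\end{equation}
In case (i), \eqref{eq:prod} and \eqref{eq:SF} give $\Phi_c(y)/\Phi_c(\hat x)\ge(c-M\psi)^2/c\ge\gamma^2c$.

\emph{Second step: the overloaded case.} Assume (ii) and let $h=\lceil\gamma M/4\rceil$. Use link $L$ for $h$ steps of \eqref{eq:BF}, and then apply \eqref{eq:prod}:
\begin{equation}\label{eq:over}
\Phi_c(y)\ge\Lambda\prod_{j=0}^{h-1}\frac{(M-j)\psi}{c}\ge\Lambda(1+\gamma/2)^h\ge\Lambda e^{\gamma^2M/16}.
\end{equation}
On the other hand, $M\psi\le2c$, so \eqref{eq:SF} gives $\Phi_{4c}(y)\le2\Lambda$.

For each nonzero $w\le y$, fix a link $l=l(w)$ that attains the maximum for $\Phi_c(w)$. With $c_L=c$, define polynomials with nonnegative coefficients by
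\[
P_0(t)=1,\qquad P_w(t)=\frac{t^{\mathbf 1\{l=L\}}}{c_l}\sum_{i\in l}P_{w-e_i}(t).
\]
By induction, $P_w(1)=\Phi_c(w)$ and $P_w(1/4)\le\Phi_{4c}(w)$. We claim that $c\,\Phi_c(w+e_0)\ge P_w'(1)$. This is clear for $w=0$. Otherwise, use the link $l=l(w)$ at the state $w+e_0$. By induction,
\[
c\,\Phi_c(w+e_0)\ge\mathbf 1\{l=L\}\,\Phi_c(w)+\frac1{c_l}\sum_{i\in l,\,i\ne0}P'_{w-e_i}(1)=P'_w(1).
\]
Finally, $P_y(t)/P_y(1)$ is a probability generating function. Jensen's inequality gives $P_y(1/4)/P_y(1)\ge4^{-P_y'(1)/P_y(1)}$. Together with \eqref{eq:over}, this yields
\[
\frac{c}{\phi_0^{BF}(\hat x)}\ge\frac{P_y'(1)}{P_y(1)}\ge\frac{\gamma^2M/16-\log2}{\log4}\ge\frac{\gamma^2M}{50}.\qedhere
\]
\end{proof}

\subsection{Consequences for protocols}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Apply Lemma~\ref{lem:amp} to the network of Lemma~\ref{lem:master}, with
\[
M=(100n_0/\gamma^2)^{\lceil1/\zeta\rceil}.
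\]
The state $\hat x$ has $n=Mn_0+1\le2Mn_0$ flows, and $n^\zeta\ge100n_0/\gamma^2$. Hence $\gamma^2\ge n^{-\zeta}$ and $50/(\gamma^2M)\le n^{-1+\zeta}$. Positive formulas give the first case of \eqref{eq:gap}, and negative formulas give the second. All capacities are multiples of $\beta\epsilon/128$, and they become polynomially bounded integers after scaling.

It remains to make the network independent of the formula in Proposition~\ref{prop:IP}. For every position $j\le m$ and every possible clause $C$, include a class $g_{j,C}$ together with its checks. Put a flow in $g_{j,C}$ exactly when $C$ is the $j$th clause of $F$. The checks of the empty classes are never available. So the game played from this state, and the numbers $B,n_0,\epsilon,\theta$, are unchanged. The resulting network $\mathcal N_k$ depends only on $k$ and $\zeta$. The last assertion of the theorem is part of Proposition~\ref{prop:easy}.
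\end{proof}

Fix any $\zeta\in(0,1/2)$. Say that a number \emph{tracks} BF if it is within a factor $|x|^{1/2-\zeta}$ of $\phi_0^{BF}(x)$. Below, a \emph{configuration} is a binary string of polynomial length, which may record prices, windows or queue lengths.

\begin{corollary}\label{cor:protocols}
Consider protocols that apply to all networks and all states with $x_0\geq1$.
\begin{enumerate}
\item[(a)] Suppose that, after polynomially many rounds of polynomial-time local computation, a protocol outputs a rate that tracks BF with probability at least $2/3$. Then $\mathrm{PSPACE}=\mathrm{BPP}$. If the nodes may also store arbitrary tables of polynomial size prepared for the network, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\item[(b)] Suppose that equilibrium configurations exist in every state and can be recognized in polynomial time, and that each of them yields in polynomial time a rate that tracks BF. Then $\mathrm{PSPACE}=\mathrm{NP}$.
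\item[(c)] Suppose that, in every state, the stationary weight of a configuration and the rate it gives to class $0$ are nonnegative integers computable in polynomial time, the rate being measured in a polynomial-time computable unit. If the stationary mean rate tracks BF, then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:rates} with $\zeta/2$. For large $n$, a constant-factor approximation of a tracking rate decides \eqref{eq:gap}. In (a), simulate the protocol. In (b), guess an equilibrium. In (c), the mean rate is, in the given unit, a ratio of two $\#\mathrm P$ functions. Each can be approximated within a constant factor in randomized polynomial time with an NP oracle \cite{Sto}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Let the operators hold sets $S_1,S_2\subseteq\{0,1\}^k$. Deciding whether these sets intersect, with success probability $2/3$, requires $\Omega(2^k)$ bits \cite{KS,Raz}. Take a formula with $k$ chosen variables and $m=2$ constraints, where the terms of constraint $j$ are the full assignments in $S_j$. It is positive if $S_1\cap S_2\ne\emptyset$, and negative otherwise. Lemmas~\ref{lem:master} and~\ref{lem:amp}, with $M$ as above, produce an instance of \eqref{eq:gap} with $n=k^{O(1)}$ flows.

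To fix the topology, include in every copy a check link $T$ for each $j$ and each assignment outside $S_j$, with capacity $a(T)$. These constraints are implied by the private links, so $\C$ is unchanged. Give operator $j$ all the check links of constraint $j$, and divide the other links arbitrarily. Only the capacities of the check links depend on $S_1,S_2$. Since $2^k\le J\le2^kk^{O(1)}$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:PF}
For PF, the two operators can run the ellipsoid method \cite{GLS} together in dimension $n$. At each iteration, each of them reports one violated link constraint, if there is one. This gives the PF rates to any fixed relative accuracy with $(\log J)^{O(1)}$ bits.
\end{remark}

\section{Hardness in the stationary regime}\label{sec:stat}

In light traffic most classes are empty, so the states of Section~\ref{sec:rates} are rare. We now build a game that is hard from a \emph{random} state. Let $\Gamma$ be a graph of maximum degree three with $h$ vertices, none of them isolated, and $m$ edges. Let $\cut(\Gamma)$ be the size of its largest cut. We use the fact that, for some constant $\nu>0$, it is NP-hard to estimate $\cut(\Gamma)$ within $\nu m$ \cite{BK}.

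\subsection{The game from a random state}

Fix a rational $p\in(0,1/20]$ and an integer $K$. Put $A=K^2$ and $R=64K^2(A+2)$.

Each vertex has $K$ \emph{cells}. A cell $j$ consists of a fuse $s_j$ and two leaves $y_j^0,y_j^1$, all of weight $1$. Its tests are $\{s_j,y_j^0\}$ and $\{s_j,y_j^1\}$, with reward $R$. For each edge $vv'$, each cell $j$ at $v$, each cell $j'$ at $v'$ and each $b\in\{0,1\}$, there is a new \emph{check class} $g$ of weight $A$ and a check $\{g,y_j^b,y_{j'}^{1-b}\}$ of reward $A$. There are $N\le8K^2m$ classes, and each belongs to at most $3K+1$ tests.

Let $X$ have independent coordinates with $\mathbb P(X_i=t)=(1-p)p^t$ for $t\ge0$, and let $\mu=p/(1-p)$ be their mean.

\begin{lemma}\label{lem:cut}
There are numbers $C_0=C_0(p,K)$ and $\tau_*=\tau_*(p)$ such that
\[
\E V(X)=C_0h+\frac{\mu K^2}{2}\Big(\tau_*^2m+\frac{p^6}{16}\big(2\cut(\Gamma)-m\big)+\Theta m\Big),
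\]
where $|\Theta|\le Cp^7+C_pK^{-1/4}$. Here $C$ is absolute and $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
\emph{First step: one cell.} A cell with $t$ fuse flows and $\ell$ leaf flows in total is \emph{open} if $t,\ell\ge1$, and \emph{closed} otherwise. Let $f(t,\ell)$ be the expected number of leaf flows removed when the cell is played alone until it closes. Each move removes a fuse flow or a leaf flow with equal probability. So $f$ does not depend on the player's choices, and $D_Tf=1$ for each available test of the cell. For an open cell, $f(t,\ell)-f(t,\ell-1)$ is the probability that all $\ell$ leaf flows are removed, which is at least $2^{-\ell}$.

Let $U$ be $R$ times the sum of $f$ over all cells. Then $\E U(X)=C_0h$ for some $C_0(p,K)$. A move $T$ decreases $U$ by $D_TU/a(T)$ on average, and for a cell move this equals its payment. The payment of a check equals the probability that it removes a check flow. Since $U\ge0$, the expected gain of any strategy from $x$ is at most
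\begin{equation}\label{eq:account}
U(x)+\E[\text{number of check flows removed}]-\E\sum_{\text{checks played}}\frac{D_TU}{A+2}.
\end{equation}
Equality holds, and the last sum vanishes, if all cells are closed before any check is played.

When a cell closes, let $I^b$ indicate whether $y^b$ is present. Put $\tau=I^0+I^1$ and $\sigma=I^1-I^0$. Let $\tau_*$ and $\sigma_*$ be the largest possible values of $\E\tau$ and of $\E\sigma$ for a single cell with a random initial state. By symmetry, $\sigma_*$ is also the largest possible value of $\E(-\sigma)$.

Among initial states with at most three flows, only the state with one flow in each class offers a choice. The contributions of the others to $\E\sigma$ cancel by symmetry. From this state, starting with $\{s,y^0\}$ gives $(I^0,I^1)=(1,1),(0,1),(0,0)$ with probabilities $1/2,1/4,1/4$. The other choice gives the mirror image, with the same law of $\tau$. States with four or more flows have probability $O(p^4)$. Hence
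\begin{equation}\label{eq:sigma}
\sigma_*=p^3/4+O(p^4),
\end{equation}
and some rule achieves both $\E\tau=\tau_*$ and $\E\sigma=\sigma'$, where $\sigma'=p^3/4+O(p^4)$.

Write $\bar\tau_v,\bar\sigma_v$ for the averages over the cells at $v$. For each edge $vv'$,
\begin{equation}\label{eq:edge}
\sum_{j,j',b}I_j^bI_{j'}^{1-b}=\frac{K^2}{2}\big(\bar\tau_v\bar\tau_{v'}-\bar\sigma_v\bar\sigma_{v'}\big).
\end{equation}
Let $S=\sum X_gI_j^bI_{j'}^{1-b}$, where the sum runs over all checks. Let $Q_j$ be the initial number of check flows in the checks that meet cell $j$. There are at most $6K$ such checks, so
\begin{equation}\label{eq:Q}
\E Q_j\le6K\mu,\qquad K^{-2}\sum_j\E Q_j^2=O(Km).
\end{equation}

\emph{Second step: the lower bound.} Fix a maximum cut. Close all cells, using the rule above on one side of the cut and its mirror image on the other. By independence and \eqref{eq:edge},
\[
\E S=\frac{\mu K^2}{2}\Big(\tau_*^2m+\sigma'^2\big(2\cut(\Gamma)-m\big)\Big).
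\]
Now play checks for as long as possible. This would remove $S$ check flows if no leaf flow were lost. A check removes its check flow $A$ times more often than it removes a given leaf. So, given $X$, the expected number of leaf flows that cell $j$ loses in this phase is at most $Q_j/A$. Each such loss forfeits at most $Q_j$ check flows. By \eqref{eq:Q}, the expected total forfeit is $O(Km)$. With \eqref{eq:account}, this proves the lower bound.

\emph{Third step: early checks.} Consider any strategy. Call a cell \emph{spoiled} if a check meeting it is played while it is open. Follow each cell until it closes, or until just before it is spoiled, or until the play ends, and freeze its state then. After the play, close every frozen open cell by fictitious cell moves with fresh randomness. This defines $I_j^b$, and hence $S$, for all cells. A check between unspoiled cells can be played only if $I_j^bI_{j'}^{1-b}=1$. The number of check flows removed is therefore at most
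\[
S+\sum_{j\text{ spoiled}}Q_j .
\]

Call a cell \emph{large} if it starts with at least seven leaf flows. This event has probability $O(p^7)$ and is independent of $Q_j$. So the large cells contribute $O(p^7\mu K^2m)$ in expectation. Each other spoiled cell adds at least $R2^{-6}/(A+2)=K^2$ to the last sum in \eqref{eq:account}. Since $Q_j-K^2\le Q_j^2/K^2$, \eqref{eq:account} and \eqref{eq:Q} bound the expected gain by
\begin{equation}\label{eq:upper}
C_0h+\E S+O(p^7\mu K^2m)+O(Km).
\end{equation}

\emph{Fourth step: the upper bound on $\E S$.} For an edge and a value of $b$, the numbers $X_g-\mu$ form a $K\times K$ matrix $\Xi$ of independent centered entries with bounded fourth moments. Its operator norm satisfies $\E\|\Xi\|^4\le\E\operatorname{tr}\big((\Xi\Xi^{\mathsf T})^2\big)=O(K^3)$. For vectors $I,I'$ with entries in $\{0,1\}$, we have $|I^{\mathsf T}\Xi I'|\le K\|\Xi\|$. Thus replacing every $X_g$ by $\mu$ changes $\E S$ by $O(K^{7/4}m)$, whatever the strategy.

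Take one of the payoffs $\tau$, $\sigma$, $-\sigma$. Evaluate its optimal single-cell value at the followed state of each cell at $v$, and sum over these cells. This sum is a supermartingale along the real and fictitious moves. It changes by at most $2$ at a time, and at most once for each flow initially in these cells. Its martingale part therefore has second moment $O(K)$. Its initial value is a sum of $K$ independent bounded variables with mean $\tau_*$ or $\sigma_*$. Consequently
\[
\E(\bar\tau_v-\tau_*)^++\E(|\bar\sigma_v|-\sigma_*)^+=O(K^{-1/2}).
\]
The function $-\sum_{vv'}t_vt_{v'}$, summed over edges, is affine in each coordinate. Its maximum over $[-\sigma_*,\sigma_*]^h$ is thus $\sigma_*^2(2\cut(\Gamma)-m)$. By \eqref{eq:edge},
\[
\E S\le\frac{\mu K^2}{2}\Big(\tau_*^2m+\sigma_*^2\big(2\cut(\Gamma)-m\big)\Big)+O(K^{7/4}m).
\]
Together with \eqref{eq:sigma} and \eqref{eq:upper}, this proves the upper bound.
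\end{proof}

Fix $p$ small, and then $K$ large, so that $8|\Theta|/p^6\le\nu/2$ for all $\Gamma$. The numbers $C_0$ and $\tau_*$ are now constants, and may be replaced by fixed rational approximations. Since $N\le8K^2m$, there is a constant $\nu'>0$ such that
\begin{equation}\label{eq:hard}
\text{it is NP-hard to estimate $\E V(X)$ within $\nu'N$.}
\end{equation}

\subsection{From the game to the stationary measure}

\begin{proof}[Proof of Theorem~\ref{thm:perf}]
Take $B=R$ and consider the $\epsilon$-network of this game, where $1/\epsilon\ge2B$ is a constant integer chosen below. After scaling by $1/\epsilon$, it satisfies the restrictions of the theorem for a constant $D$. Let $\rho=pa$. Since $a/2\in\C$, the loads $t\rho$ with $0<t\le1$ are light. For the same reason $(a/2)^{-x}$ is a supersolution, so
\begin{equation}\label{eq:Z}
\log Z_\Phi(t\rho)\le-N\log(1-2pt)\le tN\qquad(0\le t\le2).
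\end{equation}
For a balance function $\Psi$, let $\bar n_\Psi(t)$ be the mean number of flows at load $t\rho$. Where $Z_\Psi$ is finite, $\log Z_\Psi(t\rho)$ is convex in $\log t$, with derivative $\bar n_\Psi(t)$. So $\bar n_\Psi$ is nondecreasing and
\begin{equation}\label{eq:int}
\log Z_\Psi(t\rho)=\int_0^t\bar n_\Psi(s)\,\frac{ds}{s}.
\end{equation}
With $X$ as in the previous subsection, define
\[
\xi_\Psi=\log\big(a^X\Psi(X)\big),\qquad F_\Psi=\E\,\xi_\Psi,\qquad G_\Psi=\log\E\,e^{\xi_\Psi}=\log Z_\Psi(\rho)+N\log(1-p).
\]
By Lemma~\ref{lem:game}, \eqref{eq:compare} and Jensen's inequality, $\xi_\Psi\ge0$ and
\[
\epsilon\,\E V(X)\le F_\Phi\le F_\Psi\le G_\Psi .
\]

\emph{First step: a hard interval.} By Lemma~\ref{lem:game}, $\xi_\Phi\le\epsilon V(X)+\epsilon^2B^2|X|$. By Lemma~\ref{lem:lip}, the right side changes by at most $\lambda=2\epsilon B\le1$ when one flow is added. Reveal the coordinates of $X$ one at a time. The martingale differences $\Delta_i$ of the right side satisfy $|\Delta_i|\le\lambda(X_i+\mu)$. Since $e^t\le1+t+t^2e^{|t|}$ and $p\le1/20$, the conditional mean of $e^{\Delta_i}$ is $1+O(\lambda^2)$. Hence, for an absolute constant $C$,
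\[
G_\Phi\le\epsilon\,\E V(X)+C\epsilon^2B^2N .
\]
Choose $\epsilon$ so that $C\epsilon B^2\le\nu'/2$, and put $\omega=\epsilon\nu'/2$. By \eqref{eq:hard}, it is NP-hard to find a number in
\[
\mathcal I=[F_\Phi-\omega N,\ G_\Phi+\omega N].
\]
We show that a failure of (a) or (b) produces such a number, provided $\delta\le1/2$ is a small enough rational constant.

\emph{Second step: part (a).} By \eqref{eq:Z} and \eqref{eq:int}, $\bar n_\Phi(1)\log2\le\log Z_\Phi(2\rho)\le2N$. In \eqref{eq:int} with $t=1$, the interval $(0,\delta]$ contributes at most $\delta N$. On the rest, use a Riemann sum in $\log s$ with mesh at most $\delta$. By monotonicity, its error is at most $\delta\,\bar n_\Phi(1)$. Thus a constant number of values of $\bar n_\Phi$, each known within a factor $1+\delta$, determine $G_\Phi$ within $O(\delta N)$. For small $\delta$, this gives a point of $\mathcal I$.

\emph{Third step: part (b).} If $\Psi$ is $(1-\delta)$-efficient, then \eqref{eq:compare} and \eqref{eq:Z} give
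\[
F_\Psi\le F_\Phi+2\delta N,\qquad G_\Psi\le\log Z_\Phi(2\rho)\le2N .
\]
If instead $\bar n_\Psi(t)\le(1+\delta)\bar n_\Phi(t)$ for all $t\le1$, then \eqref{eq:int} and \eqref{eq:Z} give
\[
F_\Psi\le G_\Psi\le G_\Phi+\delta N\le2N .
\]
In both cases $F_\Phi\le F_\Psi\le G_\Phi+2\delta N$. Moreover, $\xi_\Psi\ge0$ and $\E e^{\xi_\Psi}\le e^{2N}$, so $\E\,\xi_\Psi^2=O(N^2)$. By Chebyshev's inequality, the average of a constant number of independent samples of $\xi_\Psi$ is within $\omega N/2$ of $F_\Psi$ with probability at least $9/10$.

The number $1/\Psi(X)$ is the product of $|X|$ rates along any decreasing path from $X$ to $0$. The assumed algorithm therefore evaluates a sample with error at most $\delta|X|$. By Markov's inequality, the average error is at most $10\delta N$ with probability at least $9/10$. For $\delta\le\omega/24$, the computed average lies in $\mathcal I$ with probability at least $4/5$. The expected running time is polynomial, so $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction.
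\end{proof}

\section{Conclusion}

On general wireline networks, the balanced fair rates are PSPACE-hard to locate within almost their whole possible range, and determining them can require nearly as much communication as describing the network. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every insensitive allocation computable in polynomial time loses a constant factor in efficiency on some network, and a constant factor in mean number of flows on some network. An efficient and tractable allocation thus cannot be exactly insensitive in general. This supports the approach of \cite{Mas,JL}, which keeps proportional fairness and asks for insensitivity only in an asymptotic sense.

These are worst-case statements, and they leave room for good protocols on particular topologies. We also leave open the best efficiency that an insensitive allocation can guarantee in polynomial time. Under the same assumption it lies between $1/e$, which mPF attains, and $1-\delta$.

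\begin{thebibliography}{99}

\bibitem{BK} P. Berman and M. Karpinski. On some tighter inapproximability results. In \emph{Proc. ICALP}, LNCS 1644, 200--209, 1999.

\bibitem{BC} T. Bonald and C. Comte. Balanced fair resource sharing in computer clusters. \emph{Performance Evaluation} 116, 70--83, 2017.

\bibitem{BCM} T. Bonald, C. Comte and F. Mathieu. Performance of balanced fairness in resource pools: a recursive approach. arXiv:1711.02880, 2017.

\bibitem{BP02} T. Bonald and A. Prouti\`ere. Insensitivity in processor-sharing networks. \emph{Performance Evaluation} 49, 2002.

\bibitem{BP03} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Systems} 44, 69--100, 2003.

\bibitem{BP04} T. Bonald and A. Prouti\`ere. On performance bounds for balanced fairness. \emph{Performance Evaluation} 55, 25--50, 2004.

\bibitem{BPRV} T. Bonald, A. Prouti\`ere, J. Roberts and J. Virtamo. Computational aspects of balanced fairness. In \emph{Proc. ITC-18}, 801--810, 2003.

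\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26, 369--400, 1997.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{JL} M. Jonckheere and S. L\'opez. Large deviations of the stationary measure of networks under proportional fair allocations. arXiv:1207.5908, 2012.

\bibitem{KS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5, 545--557, 1992.

\bibitem{KMT} F. Kelly, A. Maulloo and D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.} 49, 237--252, 1998.

\bibitem{Mas} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17, 809--839, 2007.

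\bibitem{MR} L. Massouli\'e and J. Roberts. Bandwidth sharing and admission control for elastic traffic. \emph{Telecommunication Systems} 15, 185--201, 2000.

\bibitem{Pap} C. Papadimitriou. Games against nature. \emph{J. Comput. System Sci.} 31, 288--301, 1985.

\bibitem{PT} C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24, 293--305, 1999.

\bibitem{Raz} A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 385--390, 1992.

\bibitem{STT} D. Shah, D. Tse and J. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{Sha} A. Shamir. IP $=$ PSPACE. \emph{J. ACM} 39, 869--877, 1992.

\bibitem{Sto} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14, 849--861, 1985.

\bibitem{VZZ} M. Vlasiou, J. Zhang and B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. arXiv:1411.4841, 2014.

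\bibitem{W09} N. Walton. Proportional fairness and its relationship with multi-class queueing networks. \emph{Ann. Appl. Probab.} 19, 2301--2333, 2009.

\bibitem{W11} N. Walton. Insensitive, maximum stable allocations converge to proportional fairness. \emph{Queueing Systems} 68, 51--60, 2011.

\end{thebibliography}

\end{document}
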